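# Critical behavior of multi-frequency minority games with a common calendar

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minority game with heterogeneous trading frequencies is studied in the case where agents share one calendar, so that whenever an agent trades, all more frequent agents trade too. The stationary predictability $H$ is computed rigorously in the limit of many agents. For the frequency distribution $q(f)=\kappa f^{\kappa-1}$ there is a threshold $\kappa_*\in(1.1,1.4)$. If $\kappa<\kappa_*$, the critical point is exactly $\kappa/2$ times that of the standard game and the transition has infinite order: $\log H\sim-B(\alpha/\alpha_c-1)^{-1/2}$, with $B=6.487\ldots$ for all such $\kappa$. If $\kappa>\kappa_*$, $H$ vanishes as a power whose exponent varies continuously over $(2,\infty)$. These results hold for deterministic decisions and for additive decision noise. Multiplicative noise, with learning rates independent of the frequencies, changes only the constants.

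## 1 Introduction

The minority game (MG) [1] describes how adaptive speculators remove information from a market. Each of $N$ agents responds to one of $P=\alpha N$ public patterns by buying or selling, and learns which of two fixed strategies performs better. The predictability $H$ is the mean square of the average excess demand given the pattern. In the standard game $H$ is zero for $\alpha$ below $\alpha_0=0.3374\ldots$ and grows as $(\alpha-\alpha_0)^2$ above it.

Technically, the learning process minimizes $H$ [2], and the stationary state can be obtained by replicas [2] or by generating functionals [3]. The transition marks the point where a random system of linear equations ceases to have a solution in a cube. Related solvability transitions are studied in [4].

Agents trading on different time scales were introduced by Marsili and Piai [5] in the 'colored' minority game (CMG). De Martino [6] solved its dynamics, including heterogeneous learning rates. Both works conclude that the frequency distribution moves the critical point but preserves the nature of the transition, and their equations again give a quadratic onset of $H$. Other kinds of heterogeneous timing are considered in [7]. In [5,6], however, each agent's idle patterns are drawn independently of everyone else's. Time scales are often nested instead: on a day when monthly traders act, weekly and daily traders are also present. It is natural to ask whether the critical behavior survives this synchronization.

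In this work we show that for scale-free frequency distributions it does not. We keep the law of each single strategy entry as in [6], nest the calendars, and prove a variational formula for $H$ as $N\to\infty$ (Sec. 2). A bimodal distribution still gives the exponent 2 (Sec. 3). For smooth positive densities, and in particular power laws, we study the phase diagram (Sec. 4) and prove that the exponent is always either larger than 2 or infinite (Sec. 5). For instance, uniformly distributed frequencies give an essential singularity at exactly $\alpha_0/2$. Finite learning rates are treated in Sec. 6, and Sec. 7 concludes.

The tools of Sec. 2 are known: Lindeberg replacement [8], Gordon's inequality [9] in its two-sided convex form [10], and the extension of the latter to block matrices [11]. The new part is the analysis of the limiting problem. Its mechanism, the merging of two fixed points of a flow in scale, is the usual source of Berezinskii–Kosterlitz–Thouless scaling [12]. Such scaling is also known for percolation on growing networks [13]. We are not aware of an earlier instance in MGs or in the solvability of random linear systems.

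## 2 CMG with a common calendar

Let $P/N\to\alpha\in(0,\infty)$. The frequencies $f_i$ have a law $q$ on $[0,1]$ whose support contains 1. Each pattern $\mu$ has a level $x_\mu$, uniform in $[0,1]$. The two strategies $g=1,2$ of agent $i$ are

$$a_{ig}^\mu=\hat a_{ig}^\mu\,\mathbf 1\{x_\mu\le f_i\},\tag{1}$$

where the $\hat a_{ig}^\mu$ are fair signs. All frequencies, levels and signs are independent. Given $f_i$, an entry is $0$ with probability $1-f_i$ and $\pm1$ with probability $f_i/2$ each, as in [5,6].

Put $\xi_i=(a_{i1}-a_{i2})/2$ and $\omega_i=(a_{i1}+a_{i2})/2$. For $m\in[-1,1]^N$ the vector of excess demands is $A(m)=N^{-1/2}\sum_i(\omega_i+m_i\xi_i)\in\mathbb R^P$. The deterministic batch dynamics is

$$y_i(n+1)=y_i(n)-\frac{2}{\sqrt N}\,\xi_i\cdot A(s(n)),\qquad s_i(n)=\operatorname{sign}y_i(n),\tag{2}$$

with arbitrary initial conditions and tie-breaking.

The minimum principle of [2] follows from Blackwell's approachability argument [14]. Let $A_*=A(m_*)$ be the point of least norm in the image of the cube, and let $S(n)=\sum_{n'<n}A(s(n'))$. Since $y_i(s_i-m_{*i})\ge0$,

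$$S(n)\cdot[A(s(n))-A_*]=\frac12\sum_i[y_i(0)-y_i(n)][s_i(n)-m_{*i}]\le\sum_i|y_i(0)|.\tag{3}$$

Moreover $A_*\cdot[A(s)-A_*]\ge0$. Hence $|S(n)-nA_*|^2$ grows by at most a constant per step, and $S(n)/n\to A_*$. The stationary predictability is therefore

$$H_N=\frac1P\min_{m\in[-1,1]^N}|A(m)|^2 .$$

To describe its limit we need some single-agent functions. With $z$ a standard Gaussian and $m$ a random variable, set

$$W(\rho)=\max\{\mathbb E[zm]:|m|\le1,\ \mathbb Em^2\le\rho^2\},\qquad \eta(\lambda)=\max_{0\le\rho\le1}\,[2W(\rho)-\lambda(1+\rho^2)].\tag{4}$$

The function $W$ is continuous, concave and nondecreasing, and $0<W(\rho)\le\rho$ for $\rho>0$. For $\lambda>0$ the optimal $m$ in $\eta$ is $z/\lambda$ clipped to $[-1,1]$. The unique optimal $\rho$ thus satisfies

$$\rho^2=c(\lambda):=\mathbb E\min(z^2/\lambda^2,1).$$

We put $c=1$ for $\lambda\le0$. Then $c$ is positive, nonincreasing and Lipschitz on $\mathbb R$, and $\eta'=-(1+c)$. For $\lambda\ge0$ define

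$$\psi(\lambda)=\lambda\eta(\lambda)=1-\lambda^2-\mathbb E(|z|-\lambda)_+^2 .\tag{5}$$

This function is smooth, with $\psi(0)=0$, $\psi'(0)>0$ and $\psi''\le-2$. It attains its maximum $\alpha_0$ at a point $\lambda_0\in(0,1)$. From $\lambda\psi'=\psi-\lambda^2(1+c)$ and from (4) we get, with $\rho_0^2=c(\lambda_0)$,

$$\alpha_0=\lambda_0^2(1+\rho_0^2)=\lambda_0W(\rho_0),\qquad W(\rho)^2\le\alpha_0(1+\rho^2)\ \text{ for all }\rho.\tag{6}$$

Numerically $\lambda_0=0.4363\ldots$ and $\alpha_0\simeq0.3374$, the standard critical point.

Let $Q(x)=q([x,1])$ be the fraction of agents active at level $x$. For $\rho:[0,1]\to[0,1]$ and $u:[0,1]\to[0,\infty)$ with $\int u^2\le1$, define

$$V(r)=\int_0^r(1+\rho^2),\qquad Y(r)^2=\int_0^1u(x)^2\,\mathbf 1\{Q(x)\ge r\}\,dx,$$

$$I(\rho,u)=2\sqrt\alpha\int_0^1u(x)\sqrt{V(Q(x))}\,dx,\qquad \Psi(\rho,u)=I(\rho,u)-2\int_0^1W(\rho)\,Y\,dr.\tag{7}$$

Here $r$ is an agent's rank in decreasing order of frequency. Note that $r\le V(r)\le2r$. The functional $\Psi$ is $L^2$-continuous, convex in $\rho$ and concave in $u$, and both domains are weakly compact. By the minimax theorem it has a saddle point. We write $D(\alpha)=\min_\rho\max_u\Psi\ge0$ for its value.

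**Theorem 1.** *As $N\to\infty$, $H_N$ converges in probability to $H(\alpha)=D(\alpha)^2/8\alpha$.*

*Proof.* We first reduce to finitely many blocks. Order the agents by decreasing frequency. By the Glivenko–Cantelli theorem, pattern $\mu$ involves the first $NQ(x_\mu)+o(N)$ agents, uniformly in $\mu$. Fix $K$, put $Q_K=\lceil KQ\rceil/K$, and let $\mu$ involve the first $\lfloor NQ_K(x_\mu)\rfloor$ agents instead. From now on we condition on the frequencies and levels.

At a vertex $m$ of the cube, the changes $\Delta A^\mu$ are independent. Each is $N^{-1/2}$ times a sum of at most $2N/K$ independent signs, so $\mathbb E\exp[K(\Delta A^\mu)^2/8]\le\sqrt2$. A union bound over the $2^N$ vertices gives $\max_m|\Delta A|^2\le CN/K$ with high probability.

In (7), replacing $Q$ by $Q_K$ changes $V(Q(x))$ by at most $2/K$, and changes $Y^2$ by at most $1/K$ in $L^1$. Thus both $\sqrt{H_N}$ and $D$ change by $O(K^{-1/2})$, and it suffices to treat $Q_K$.

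For $Q_K$ we may restrict to step functions. Replacing $u$ by its root mean square on each level set of $Q_K$ cannot lower $\Psi$. Doing the same to $\rho$ on each interval $((j-1)/K,j/K]$ cannot raise it.

Next we replace the signs by Gaussians. Let $\mathcal E=\min_m|A(m)|^2$. Deleting row $\mu$ lowers $\mathcal E$ by at most $A^\mu(m^{(\mu)})^2$, where the new minimizer $m^{(\mu)}$ is independent of that row. The Efron–Stein inequality gives $\operatorname{Var}\mathcal E=O(N)$ for both kinds of entries. We therefore need only compare means.

Let $\mathcal E_\epsilon=-\epsilon\log\int e^{-|A(m)|^2/\epsilon}dm$, with $dm$ the uniform probability on the cube. Restrict the integral to the cube shrunk by a factor $\epsilon$ towards a minimizer. Convexity and Jensen's inequality then give

$$0\le\mathbb E[\mathcal E_\epsilon-\mathcal E]\le\epsilon P+\epsilon N\log(1/\epsilon).$$

The third derivative of $\mathcal E_\epsilon$ in one variable $\hat a^\mu_{ig}$ is bounded by $C_\epsilon N^{-3/2}\langle1+|A^\mu|^3\rangle$, where brackets denote the Gibbs average. The weight of row $\mu$ decreases with $|A^\mu|$, so removing it can only increase this average. The expectation of the average over the other entries is then at most $C(1+|\hat a_{ig}^\mu|^3)$. Replacing the $2NP$ signs one at a time, with a second-order Taylor expansion, changes $\mathbb E\mathcal E_\epsilon$ by $O_\epsilon(\sqrt N)$. Hence $\mathbb E\mathcal E$ changes by $o(N)$.

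It remains to solve the Gaussian block model. Agent block $j$ has size $N_j\sim N/K$. Pattern block $k$, on which $Q_K=k/K$, has size asymptotic to $\nu_kP$, where $\nu_k$ is the measure of that level set. The active entries of $\xi_i$ and $\omega_i$ are now independent Gaussians of variance $1/2$. So $\sqrt{2N\mathcal E}$ is distributed as $\min_m\max_{|w|\le1}X$, where

$$X=\sum_{j\le k}w_k\cdot G_{kj}\hat m_j,\qquad \hat m_j=(m_j,\sqrt{N_j}).$$

Here $m_j$ and $w_k$ are the blocks of $m$ and $w$, and the $G_{kj}$ are independent standard Gaussian matrices. With further independent standard Gaussian vectors $z_{kj},z'_{kj}$ and scalars $z''_{kj}$, define

$$X'=\sum_{j\le k}\big(|\hat m_j|\,z_{kj}\cdot w_k+|w_k|\,z'_{kj}\cdot\hat m_j\big),\qquad X''=X+\sum_{j\le k}z''_{kj}|w_k||\hat m_j| .$$

The covariance of $X''$ minus that of $X'$, at two points $(m,w)$ and $(m',w')$, is

$$\sum_{j\le k}\big(|w_k||w_k'|-w_k\cdot w_k'\big)\big(|\hat m_j||\hat m_j'|-\hat m_j\cdot\hat m_j'\big).$$

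This is nonnegative, and it vanishes if $m=m'$ or $w=w'$. Gordon's inequality [9] says that if such a difference is nonnegative, and vanishes whenever the minimized variable is the same at both points, then $\mathbb E\min\max X''\ge\mathbb E\min\max X'$. Apply it to these processes, and also to their negatives with the roles of $m$ and $w$ exchanged. Since $\mathbb E\sup|X''-X|=O(\sqrt N)$ and $\min\max X=\max\min X$,

$$\mathbb E\min_m\max_wX'-O(\sqrt N)\le\mathbb E\sqrt{2N\mathcal E}\le\mathbb E\max_w\min_mX'+O(\sqrt N).\tag{8}$$

Write $|m_j|^2=N_j\rho_j^2$ and $|w_k|^2=\nu_ku_k^2$. The law of large numbers gives two estimates, with errors $o(N)$ in mean. By equicontinuity they are uniform in $\rho$ and $u$.

- The vector $\sum_{j\le k}|\hat m_j|z_{kj}$ has length $N\sqrt{\alpha\nu_kV(k/K)}+o(N)$.
- The vector $\sum_{k\ge j}|w_k|z'_{kj}$ is $Y(j/K)$ times a standard Gaussian vector. Its least scalar product with $\hat m_j$, over $m_j$ in the cube with $|m_j|^2\le N_j\rho_j^2$, is $-N_jY(j/K)W(\rho_j)+o(N)$. Indeed, the maximum defining $W$ is Lipschitz in the law of $z$ for the quadratic Wasserstein distance.

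On the left of (8), given $m$, choose the best $u$ and align each $w_k$ with the first vector. This gives at least $ND/2-o(N)$. On the right, take the optimal $\rho$ and, given $w$, choose the minimizers $m_j$ of the second estimate. Since $I$ is increasing in $\rho$, this gives at most $ND/2+o(N)$. Hence $\mathcal E/N\to D^2/8$. ∎

We record two consequences. First, $\Psi$ is affine in $\sqrt\alpha$ with a bounded nonnegative slope, so $D$ is nondecreasing and Lipschitz in $\sqrt\alpha$. Let $(\rho,u)$ be a saddle point at $\alpha$ and put $I_\alpha=I(\rho,u)$. Then

$$D(\alpha')\ge D(\alpha)+\min_{\tilde\rho}\,\big(\sqrt{\alpha'/\alpha}-1\big)\,I(\tilde\rho,u).$$

Changing $\rho$ changes $I$ by at most a factor $\sqrt2$. Letting $\alpha'\to\alpha$ from either side gives, for almost every $\alpha$,

$$I_\alpha/\sqrt2\le2\alpha D'(\alpha)\le\sqrt2\,I_\alpha.\tag{9}$$

Second, the critical point $\alpha_c=\max\{\alpha\ge0:D(\alpha)=0\}$ satisfies $\alpha_c\le\alpha_0$. Given $\rho$, take $u=V(Q(x))^{-1/2}\mathbf 1\{x\le1-\epsilon\}$; its normalization does not affect the sign of $\Psi$. Then $I=2\sqrt\alpha(1-\epsilon)$, while (6) and Cauchy–Schwarz give

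$$\Big(\int WY\Big)^2\le\alpha_0\int V'Y^2=\alpha_0(1-\epsilon).$$

So $\Psi>0$ if $\alpha>\alpha_0$ and $\epsilon$ is small.

Below, $\delta=\alpha/\alpha_c-1$. The symbol $\asymp$ means that a ratio stays between two positive constants as $\delta\downarrow0$. These constants, and those denoted $C$, may depend on $q$ but not on $\delta$.

## 3 Bimodal frequency distribution

Suppose that a fraction $p<1$ of the agents has frequency $f_0$ and the rest have frequency 1. There are two blocks. With $V_1=(1-p)(1+\rho_1^2)$ and $V_2=V_1+p(1+\rho_2^2)$, maximizing over $u$ gives

$$D=2\min_{\rho_1,\rho_2}\Big[\sqrt{\alpha(1-f_0)V_1+\big(\sqrt{\alpha f_0V_2}-pW(\rho_2)\big)_+^2}-(1-p)W(\rho_1)\Big]_+ .$$

Here the usual exponent survives. If $D>0$, the optimal $u$ has norm 1 by homogeneity, so $Y=1$ on $[0,1-p]$. Testing the saddle point against $\rho\equiv1$ yields

$$2(1-p)W(1)<I(1,u)\le2\sqrt{2\alpha}.$$

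Therefore $\alpha_c>0$ and $I_\alpha\asymp1$, and (9) gives $H\asymp\delta^2$. The same proof applies whenever $q$ has an atom at $f=1$.

## 4 Power-law frequency distribution

Call $q$ *regular* if it has a density $q(f)$ that is positive and $C^1$ on $(0,1]$. This includes the power laws $q(f)=\kappa f^{\kappa-1}$, $\kappa>0$, studied in [5,6].

**Theorem 2.** *For regular $q$ one has $0<\alpha_c\le\alpha_0q(1)/2$, with equality if $q(f)\ge q(1)$ for all $f$. For the power laws there is $\kappa_*\in(1.1,1.4)$ such that*

$$\alpha_c(\kappa)=\frac{\kappa\alpha_0}{2}\quad\text{if }\kappa\le\kappa_*,\qquad \alpha_c(\kappa)<\frac{\kappa\alpha_0}{2}\quad\text{if }\kappa>\kappa_*.$$

*The ratio $\alpha_c(\kappa)/\kappa$ is continuous and nonincreasing, and tends to $0$ as $\kappa\to\infty$.*

We first turn (7) into a differential equation. Let $f(r)$ be the inverse of $Q$, and put

$$b(r)=\frac{2\alpha}{q(f(r))},\qquad v(r)=\frac{u(f(r))}{\sqrt{q(f(r))}}.$$

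Then $b$ is integrable, and positive and $C^1$ on $[0,1)$. Changing variables gives

$$\Psi=\int_0^1\big[v\sqrt{2bV}-2W(\rho)Y\big]dr,\qquad Y(r)^2=\int_r^1v^2,\qquad Y(0)\le1.\tag{10}$$

The value, which we also write $D[b]$, is nondecreasing and $L^1$-continuous in $b$.

Fix $\rho$ and solve $(Z^2)'=4W(\rho)Z-2bV$ backwards from $Z(1)=0$. Carathéodory's existence theorem, applied to the unknown $Z^2$, gives a solution on $[0,1]$. It is positive on $(0,1)$, because near a zero in $(0,1)$ the right side is negative. Thus

$$Z'=2W(\rho)-\frac{bV}{Z}.\tag{11}$$

Wherever $Y>0$ we have $Y'=-v^2/2Y$, and therefore

$$v\sqrt{2bV}-2W(\rho)Y=-(ZY)'-\Big(\sqrt{bVY/Z}-v\sqrt{Z/2Y}\Big)^2 .\tag{12}$$

Integrating gives $\Psi\le Z(0)$. If $Z(0)=0$, equality holds at $v=0$. If $Z(0)>0$, equality holds exactly when

$$Y(0)=1,\qquad Y'=-\frac{bV}{Z^2}\,Y,\qquad v=\frac{\sqrt{2bV}}{Z}\,Y.\tag{13}$$

This choice is admissible, because $Y'/Y\le Z'/Z$ forces $Y(1)=0$. In both cases $\max_v\Psi=Z(0)$.

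If $Z$ is a *subsolution*, meaning that it is positive on $(0,1)$ and satisfies (11) with $\le$, the same computation gives $\max_v\Psi\le Z(0)$. In terms of $\ell=Z/V$, equation (11) reads

$$V\ell\ell'=2\ell W(\rho)-\ell^2(1+\rho^2)-b\ \le\ \psi(\ell)-b.\tag{14}$$

*Proof of Theorem 2.* Suppose $D=0$ and take the optimal $\rho$. Then $Z(0)=0$ and $Z'\le2$, so $\ell\le2$. Since $\int dr/V$ diverges at 0, the right side of (14) cannot remain below a negative constant there. Hence $\limsup_{r\to0}\psi(\ell)\ge b(0)$. It follows that $b(0)\le\alpha_0$, which is the upper bound on $\alpha_c$.

If $b(0)=\alpha_0$, then $\ell\to\lambda_0$ along some sequence $r\to0$, and integrating (14) gives

$$\int_0^1\frac{b-\alpha_0}{V}\,dr\le\frac{\lambda_0^2}{2}.\tag{15}$$

For bounds in the other direction take $\rho\equiv\rho_0$ and $\ell=\lambda_0w(r)$, with $w$ positive and bounded. By (6) this is a subsolution, and hence $D=0$, provided

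$$b/\alpha_0\le1-(1-w)^2-rww'.\tag{16}$$

With $w^2=(1+f(r))/2$ the right side is at least $1/2+rb/8\alpha$. For small $\alpha$, the first term dominates $b/\alpha_0$ on $[0,1/2]$ and the second does so on $[1/2,1)$. So $\alpha_c>0$. The choice $w\equiv1$ works whenever $b\le\alpha_0$, which proves the claim for $q\ge q(1)$.

For a power law at $\alpha=\kappa\alpha_0/2$ the profile is

$$b^{(\kappa)}(r)=\alpha_0(1-r)^{1/\kappa-1},$$

which increases with $\kappa$. By continuity, the set where $D[b^{(\kappa)}]=0$ is an interval $(0,\kappa_*]$.

To locate $\kappa_*$, let $\kappa\ge1$, $\varphi(r)=(1-r)^{1/\kappa-1}-1$ and $\Phi(r)=\int_0^r\varphi(s)\,ds/s$. Convexity of $\varphi$ gives $\Phi\le\varphi$. Also $\Phi(1)=\sum_{n\ge1}[(n-1+1/\kappa)^{-1}-n^{-1}]$, so that

$$\kappa-1+\Big(1-\frac1\kappa\Big)\Big(\frac{\pi^2}6-1\Big)\le\Phi(1)\le\frac{\pi^2}{6}(\kappa-1).$$

Condition (15) requires $\Phi(1)\le\lambda_0^2/\alpha_0<0.57$, whereas $\Phi(1)>0.58$ at $\kappa=1.4$. Thus $\kappa_*<1.4$.

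If $\kappa\le1+\pi^{-2}$, then $\Phi\le1/6$, and we take $w^2=1-\frac{10}3\Phi\ge\frac49$. This gives $-rww'=\frac53\varphi$ and

$$(1-w)^2=\frac{1-w}{1+w}\cdot\frac{10}3\,\Phi\le\frac23\,\varphi .$$

So (16) holds, and $\kappa_*\ge1+\pi^{-2}>1.1$.

Finally, $2\alpha_c(\kappa)/\kappa$ is the largest $t$ with $D[t(1-r)^{1/\kappa-1}]=0$. It is nonincreasing and upper semicontinuous, hence left-continuous. It tends to 0 because $\alpha_c\le\alpha_0$.

For right-continuity, let $b$ be the critical profile at $\kappa$, with optimal $\rho$ and $Z(0)=0$. Take $\tilde b=t(1-r)^{1/\kappa'-1}$ with $t<b(0)$ and $\kappa'>\kappa$. The difference $b-\tilde b$ changes sign once, from positive to negative, and $\int_0^1(b-\tilde b)V>0$ when $\kappa'$ is close to $\kappa$. All partial integrals are then nonnegative. Therefore $[Z^2+2\int_0^r(b-\tilde b)V]^{1/2}$ is a subsolution for $\tilde b$ that vanishes at 0, and $D[\tilde b]=0$. ∎

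For $\kappa\le\kappa_*$ the critical point depends only on the density of the very fastest traders. A similar locking to a boundary value occurs for the best constant in Hardy's inequality [15].

## 5 Critical behavior

**Theorem 3.** *Let $q$ be regular, put $b_c=2\alpha_c/q(1)\in(0,\alpha_0]$, and let $\delta\downarrow0$.*

*(a) If $b_c<\alpha_0$, let $\lambda_+$ be the larger root of $\psi(\lambda)=b_c$. Then*

$$H\asymp\delta^{2/\theta},\qquad \theta=1-\frac{b_c}{\lambda_+^2[1+c(\lambda_+)]}\in(0,1).\tag{17}$$

*(b) If $b_c=\alpha_0$, then $-\log H\asymp\delta^{-1/2}$.*

*(c) If $q(f)\ge q(1)$ for all $f$, or if $q$ is a power law with $\kappa<\kappa_*$, then*

$$\log H=-\frac{B+o(1)}{\sqrt\delta},\qquad B=\frac{2\pi}{\lambda_0}\sqrt{\frac{2\alpha_0}{|\psi''(\lambda_0)|}}.\tag{18}$$

Gaussian integration by parts in (6) gives $\alpha_0=\operatorname{erf}(\lambda_0/\sqrt2)$. Hence $|\psi''(\lambda_0)|=2(2-\alpha_0)$ and $B=6.487\ldots$

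The quantity $\theta$ increases continuously from 0 to 1 as $b_c$ decreases from $\alpha_0$ to 0. By Theorem 2, the power laws with $\kappa>\kappa_*$ therefore realize every exponent in $(2,\infty)$. The exponent diverges as $\kappa\downarrow\kappa_*$ and tends to 2 as $\kappa\to\infty$.

*Proof.* We reduce the saddle point equations to a one-dimensional flow in the logarithm of the rank, and then integrate (9).

*Saddle point equations.* Let $\delta>0$ be small, so that $D>0$ is small, and let $(\rho,v)$ be a saddle point. Then $Z(0)=D$ and (13) holds. Define

$$\lambda(r)=\frac1{Y(r)}\int_r^1\frac{bY}{Z}=\frac1{Y(r)}\int_r^1\ell\,|Y'| .\tag{19}$$

Thus $\lambda(r)$ is a weighted average of $\ell$ over $[r,1)$. For any $\tilde\rho$, the bound $\sqrt{\tilde V}\le\sqrt V+(\tilde V-V)/2\sqrt V$ and Fubini's theorem give

$$0\le\Psi(\tilde\rho,v)-\Psi(\rho,v)\le\int_0^1Y\big[\lambda(\tilde\rho^2-\rho^2)-2W(\tilde\rho)+2W(\rho)\big]dr .$$

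Choosing $\tilde\rho^2=c(\lambda)$, the unique maximizer in (4), shows that $\rho^2=c(\lambda)$ almost everywhere. Consequently $V'=1+c(\lambda)$ and $2W(\rho)=\eta(\lambda)+\lambda V'$. With $J=\eta(\lambda)-b/\ell$, equations (11), (13) and (19) become

$$\ell'=\frac{(\lambda-\ell)V'+J}{V},\qquad \lambda'=\frac{b(\lambda-\ell)}{\ell^2V},\qquad \frac{Y'}{Y}=-\frac{b}{\ell^2V}.\tag{20}$$

Since $\eta'(\lambda)=-V'$, the terms in $\lambda-\ell$ cancel in $J'$, leaving $J'=bJ/(\ell^2V)-b'/\ell$. Equivalently,

$$(YJ)'=-b'Y/\ell .\tag{21}$$

*A priori bounds.* On $[0,1/2]$, both $b$ and $|b'|$ are bounded and $b\ge b_{\min}>0$, uniformly in $\delta$. Suppose that $Z(r)\le\epsilon r$ at some $r\in(0,1/4]$, where $4\epsilon\le b_{\min}$ and $\epsilon^2<b_{\min}$. On $[r,2r]$ we have $(Z^2)'\le4Z-2b_{\min}r$. So $Z$ keeps decreasing, and $Z(2r)^2\le(\epsilon^2-b_{\min})r^2<0$, which is absurd. Hence $\ell\ge1/C$ and $Z'\ge-C$ on $(0,1/4]$.

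Put $r_0=\epsilon_0D$, with $\epsilon_0$ a small constant. Then $Z\ge D/2$ and $Y\asymp1$ on $[0,2r_0]$, and $\ell(r_0)\ge1$. For $r\ge r_0$, the bound $Z\le D+2r$ gives $\ell\le C$, and (19) gives $0<\lambda\le C$.

By (20) there is a constant $\gamma\in(0,1)$ such that $-Y'/Y\ge\gamma/r$ on $[r_0,1/4]$. Thus $Y(s)/Y(r)\le(r/s)^\gamma$ for $r\le s$ in this interval. Since $J(1/4)$ is bounded, integrating (21) from $r$ to $1/4$ gives

$$J(r)=O(r^\gamma),\qquad r_0\le r\le1/4 .$$

*The flow.* Write $b_0=b(0)=(1+\delta)b_c$. Since $\eta'\in[-2,-1]$, the last estimate means that $\lambda=\eta^{-1}(b_0/\ell)+O(r^\gamma)$. Define

$$F(\ell)=\eta^{-1}(b_0/\ell)-\ell=\frac{\psi(\ell)-b_0}{\ell\,[1+c(\tilde\ell)]},\qquad F'(\ell)=\frac{b_0}{\ell^2[1+c(\ell+F(\ell))]}-1,\tag{22}$$

where the mean value theorem supplies $\tilde\ell$ between $\ell$ and $\ell+F(\ell)$. On the relevant compact range, $F'$ is Lipschitz in $(\ell,b_0)$.

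Let $\tau=\log V$ and $M=YV$, and let a dot denote $d/d\tau$. On $[r_0,1/4]$, (20) gives

$$\dot\ell=F(\ell)+O(e^{\gamma\tau}),\qquad \dot M/M=-F'(\ell)+O(e^{\gamma\tau}).\tag{23}$$

Fix a sufficiently small constant $r_1\le1/4$, and let $\tau_0,\tau_1$ correspond to $r_0,r_1$. With $L=\log(1/D)$ we have $\tau_0=-L+O(1)$, $\tau_1=O(1)$ and $M(\tau_0)\asymp D$.

At the saddle point $I_\alpha=D+2\int W(\rho)Y$. For $r\ge r_0$, the bound $\lambda\le C$ gives $W(\rho)\asymp1$. Moreover $Y$ is decreasing and $\int_{r_0}^{2r_0}Y\asymp D$. So (9) becomes

$$D'(\alpha)\asymp I_\alpha\asymp\int_{r_0}^{r_1}Y\,dr\asymp\int_{\tau_0}^{\tau_1}M\,d\tau.\tag{24}$$

*Part (a).* Let $\lambda_\delta<1$ be the larger root of $\psi=b_0$ and put $\theta_\delta=-F'(\lambda_\delta)$. By (22), $\theta_\delta=\theta+O(\delta)$. We have $\theta>0$ because $\psi'(\lambda_+)<0$.

As $F(\lambda_0)\ge1/C$ and $r_1$ is small, $\ell$ cannot fall below $\lambda_0$ before time $\tau_1$. Concavity of $\psi$ then gives

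$$\frac{d}{d\tau}|\ell-\lambda_\delta|\le-\frac1C|\ell-\lambda_\delta|+Ce^{\gamma\tau}.$$

Hence $\int_{\tau_0}^{\tau_1}|\ell-\lambda_\delta|\,d\tau=O(1)$, and (23) yields $M\asymp De^{\theta_\delta(\tau-\tau_0)}$. By (24), $D'\asymp D^{1-\theta_\delta}$.

In particular $(D^{\theta/2})'\ge1/C$. So $L=O(\log(1/\delta))$, and $D^{\theta_\delta}\asymp D^\theta$. Therefore $(D^\theta)'\asymp1$ and $D\asymp\delta^{1/\theta}$, which is (17).

*Part (b).* Now $b_0>\alpha_0$, so $F$ is negative and the flow has a bottleneck at $\lambda_0$. By (6) and (22), as $\ell\to\lambda_0$ and $\delta\to0$,

$$|F(\ell)|=(1+o(1))\,\frac{\lambda_0}{\alpha_0}\Big[\alpha_0\delta+\tfrac12|\psi''(\lambda_0)|(\ell-\lambda_0)^2\Big].$$

On the whole range $|F|\asymp\delta+(\ell-\lambda_0)^2$. Also $|F'|\le C\sqrt{|F|}$, since $F'$ vanishes at $(\lambda_0,\alpha_0)$. Over any fixed compact interval in $(0,\infty)$ with $\lambda_0$ in its interior,

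$$\int\frac{d\ell}{|F(\ell)|}=\frac{B/2+o(1)}{\sqrt\delta}.\tag{25}$$

Up to the time $\tau_\delta=(2/\gamma)\log\delta$, equation (23) reads $\dot\ell=(1+O(\delta))F(\ell)$. Since $\ell$ remains in $[1/C,C]$, (25) implies

$$L\le\frac{B/2+o(1)}{\sqrt\delta}.\tag{26}$$

For a lower bound, put $\Delta(\tau)=L^{-2}+e^{\gamma\tau}$ and $\Sigma=|F(\ell)|+\Delta$. From (23),

$$\frac d{d\tau}\log(M\Sigma)=\frac{\dot\Delta}{\Sigma}+O\Big(\Delta+\frac{|F'|\Delta}{\Sigma}\Big)=\frac{\dot\Delta}{\Sigma}+O(\sqrt\Delta).$$

The integral of $\sqrt\Delta$ over $[\tau_0,\tau_1]$ is bounded. Furthermore $0\le\dot\Delta/\Sigma\le\dot\Delta/\Delta$, and $M\Sigma\asymp D$ at $\tau_0$. It follows that

$$\frac{D}{C\Sigma}\le M\le CDL^2,\qquad I_\alpha\le CDL^3 .\tag{27}$$

By (24), $d(L^{-2})/d\alpha=2D'/(DL^3)\le C$. Since $L\to\infty$ at $\alpha_c$, we obtain

$$L^{-2}\le C\delta.\tag{28}$$

As $\log H=-2L+O(1)$, (26) and (28) prove (b).

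*Part (c).* We must show that the flow crosses the whole bottleneck. Under either hypothesis $b\le(1+\delta)b^{(\kappa)}$ for some fixed $\kappa<\kappa_*$, with $\kappa=1$ in the first case. So $\tilde b=b^{(\kappa_*)}$ satisfies $\tilde b\ge b\,(1+\epsilon r)/(1+\delta)$ for some $\epsilon>0$.

Let $\tilde\rho$ be optimal for $\tilde b$, and recall that $D[\tilde b]=0$. Then

$$0<\Psi_b(\tilde\rho,v)-\Psi_{\tilde b}(\tilde\rho,v)\le\int_0^1v\sqrt{2b\tilde V}\,\Big(1-\sqrt{\frac{1+\epsilon r}{1+\delta}}\Big)dr .$$

Hence $\int r\,v\sqrt{2bV}\,dr\le C\delta I_\alpha$. On $[r_1/2,r_1]$ we have $v\sqrt{2bV}=2bY/\ell\ge M(\tau_1)/C$. Together with (26) and (27), this gives

$$M(\tau_1)\le CD\,\delta^{-1/2}.\tag{29}$$

By (28), $\tau_0<\tau_\delta<\tau_1$ for small $\delta$. Suppose that $|F(\ell(\tau_\delta))|\le\Lambda\delta$ along a sequence $\delta\to0$, with $\Lambda$ fixed. The function $U=\sqrt{|F(\ell)|}$ obeys $|\dot U|\le C_1(U^2+e^{\gamma\tau})$, with $C_1$ independent of $r_1$. We claim that

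$$U\le2\sqrt{\Lambda\delta}+(2C_1/\gamma)\,e^{\gamma\tau}\qquad\text{on }[\tau_\delta,\tau_1].$$

As long as this bound holds, integration gives

$$U\le\sqrt{\Lambda\delta}+O(\delta|\log\delta|)+(C_1/\gamma)e^{\gamma\tau}+O(e^{2\gamma\tau}).$$

This is strictly smaller when $\delta$ and $r_1$ are small, which proves the claim.

Thus $\int_{\tau_\delta}^{\tau_1}|F'|\,d\tau=O(1)$, and $M(\tau_1)\asymp M(\tau_\delta)$ by (23). But (27) and (28) give $M(\tau_\delta)\ge D/(C\delta)$, contradicting (29).

We conclude that $|\ell(\tau_\delta)-\lambda_0|/\sqrt\delta\to\infty$. On the other hand,

$$L+O(|\log\delta|)=\tau_\delta-\tau_0=(1+O(\delta))\int_{\ell(\tau_\delta)}^{\ell(\tau_0)}\frac{d\ell}{|F(\ell)|}.$$

If $\ell(\tau_\delta)>\lambda_0$ along a sequence, the integral is $o(\delta^{-1/2})$, contrary to (28). So $(\ell(\tau_\delta)-\lambda_0)/\sqrt\delta\to-\infty$, and the integral is asymptotic to (25). This proves (18). ∎

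## 6 Finite learning rates

Following [6,16], give agent $i$ a learning rate $\Gamma_i\in(0,\infty]$. With additive decision noise, $s_i=\pm1$ has probability proportional to $e^{\pm\Gamma_iy_i}$. With multiplicative noise, the probability is proportional to $e^{\pm\Gamma_i\operatorname{sign}y_i}$. Put $h_i=1$ in the first case and $h_i=\tanh\Gamma_i$ in the second. In both cases the conditional mean $\bar s_i$ satisfies

$$|\bar s_i|\le h_i,\qquad y_i\bar s_i\ge h_i|y_i|-1/\Gamma_i .$$

Let $A_*$ now be the point of least norm in the image of the box $\prod_i[-h_i,h_i]$. The argument of (3) holds in conditional mean, with the extra constant $\sum_i1/\Gamma_i$. It gives $\mathbb E|S(n)-nA_*|^2=O(n)$. The Borel–Cantelli lemma along the squares, together with boundedness of the increments, yields $S(n)/n\to A_*$ almost surely.

The same proof covers the on-line game, in which one uniformly random pattern $\mu(n)$ is drawn per round. There one defines the increment of $S$ as $PA^{\mu(n)}(s(n))$ in coordinate $\mu(n)$ and zero elsewhere.

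Additive noise therefore leaves all the above results unchanged, even if learning rates and frequencies are correlated.

For multiplicative noise, assume that the $\Gamma_i$ are i.i.d. and independent of the rest of the disorder. The proof of Theorem 1 applies with the constraint $|m|\le h$ in (4), where $h=\tanh\Gamma$ is independent of $z$. The new $W$ is constant above $\bar\rho=(\mathbb Eh^2)^{1/2}$, so we restrict $\rho$ to $[0,\bar\rho]$ throughout. Then $c(\lambda)=\bar\rho^2$ for $\lambda\le0$, and for $\lambda>0$

$$c(\lambda)=\mathbb E\min(z^2/\lambda^2,h^2),\qquad\psi(\lambda)=1-\lambda^2-\mathbb E(|z|-\lambda h)_+^2 .$$

The properties of $W,c,\eta,\psi$ listed between (4) and (6) still hold. The number $\alpha_0=\max\psi$ is now the critical point of the single-frequency game with the same noise, the model studied in [16].

The proofs in Secs. 3–5 use only those properties, apart from the numerical bound $\kappa_*<1.4$. That bound is replaced by $\kappa_*\le2$, which follows from $\alpha_c\le\alpha_0$. With this change, Theorems 2 and 3 hold for the new $c$ and $\psi$.

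## 7 Summary and discussion

In summary, the insensitivity of the critical behavior to the frequency distribution, found in [5,6], depends on the independence of the agents' calendars. With a common calendar, the quadratic onset of $H$ persists if a finite fraction of the agents always trades, but it fails for every regular density. For power laws the transition has infinite order when $\kappa\le\kappa_*$, and has a continuously varying exponent above $\kappa_*$.

The proof suggests a simple picture. For small $r$, the patterns on which only the fastest $rN$ agents trade number about $\alpha rN/q(1)$. The market thus contains a nested family of smaller markets, all with the same ratio of patterns to agents. Equation (23) describes how one of these scales feeds the next. Its fixed points are the two roots of $\psi(\lambda)=2\alpha/q(1)$, and the essential singularity appears when the transition occurs at their merger.

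Some points remain open. We have only bracketed $\kappa_*$, and for $\kappa>\kappa_*$ the critical point entering (17) is given variationally rather than in closed form. At $\kappa=\kappa_*$ we have obtained the order of $\log H$ but not the constant. Our results concern $H$ with the long-time limit taken before $N\to\infty$. The volatility, the relaxation times and the finite-size rounding of the transition require a separate analysis.
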